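# How Much Does Scheduling Help Robust Sensing? Exact Constants for Large Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensing system that activates $k$ sensors at a time, and must tolerate $\tau$ failures, can keep one sampling plan or rotate among several. We determine how much rotation can gain when the utility is monotone submodular and $k$ is much larger than $\tau$. Against one failure, some fixed plan always achieves a $6/7-o(1)$ fraction of the worst-case utility of the best schedule. Against $\tau=o(k)$ failures, some fixed plan achieves an $e/(e+1)-o(1)$ fraction. Explicit sensor fields with entropy as the utility show that the first constant is optimal, and that the second is optimal as $\tau\to\infty$.**

## I. Introduction

Limam and Naouach [1] model sensing with a faulty sensor as a zero-sum game. The system chooses which sensors to sample, an adversary chooses which one fails, and the system is scored by the entropy of the readings that arrive. Their algorithm ORSg computes a mixed strategy and runs it as a sample-sleep schedule. Up to a small additive error, the schedule collects a $1-1/e$ fraction of the optimal entropy.

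The approach rests on the premise that mixing plans is better than keeping the best one. For games with unrelated submodular objectives, the advantage of mixing is unbounded [2]. The objectives in [1], however, are deletions from a single function. For a fixed number of failures and a large budget, known techniques [3], [4], [5] bound the advantage by $e/(e-1)\approx1.582$. We know of no earlier work that goes below this bound.

In this paper we show that, for large budgets, the largest possible advantage is exactly $7/6$ in the single-failure model of [1]. It is exactly $1+1/e\approx1.368$ when the number of failures grows but remains a vanishing fraction of the budget. These limits apply to every schedule, however many plans it uses and however it is computed.

Section II defines the problem and states the results. Section III turns a schedule into a fixed plan. Section IV constructs the matching examples. Section V reviews earlier work, and Section VI discusses what remains open.

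## II. The value of scheduling

### A. Problem Modelling

Let $V$ be a finite set of sensors. A *utility* is a monotone submodular function $f:2^V\to\mathbb R$ with $f(\varnothing)=0$. We write $f(Y\mid X)=f(X\cup Y)-f(X)$. The utility of [1] is the joint entropy $f(A)=H(\mathcal X_A)$ of discrete readings.

A *plan* is a set of at most $k$ sensors, and a *schedule* is a probability distribution $p$ over plans. Its value against $\tau$ failures is
$$\operatorname{val}(p)=\min_{|S|\le\tau}\ \mathbb E_{A\sim p}\,f(A-S).$$
A fixed plan $A$ is a schedule with one plan, and we denote its value by $\operatorname{val}(A)$. For $\tau=1$ and entropy, the worst-case scaled uncertainty minimized in [1] is $1-\operatorname{val}(p)/H(\mathcal X_V)$.

Let $\alpha(k,\tau)$ be the largest number such that, for every utility and every schedule $p$, some plan has $\operatorname{val}(A)\ge\alpha(k,\tau)\operatorname{val}(p)$. Define $\alpha_H(k,\tau)$ in the same way for entropy utilities only.

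### B. Approximating a Schedule by One Plan

All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *For $k\ge2$,*
$$\tfrac67-O(k^{-1/4})\le\alpha(k,1)\le\alpha_H(k,1)\le\tfrac67+O(k^{-1}).$$

**Theorem 2.** *For $1\le\tau<k$,*
$$\tfrac e{e+1}-O\big((\tau/k)^{1/4}\big)\le\alpha(k,\tau)\le\alpha_H(k,\tau)\le\tfrac e{e+1}+O\big(\tau^{-1/2}+\tau/k\big).$$

The proofs use three known facts.

- *Sampling* [6]. If $g$ is submodular and $A(x)$ keeps each element of $A$ independently with probability $x$, then $\mathbb E\,g(A(x))\ge xg(A)+(1-x)g(\varnothing)$.
- *Convolution* [7]. If $g$ is a utility and $\lambda>0$, then $Y\mapsto\min_{X\subseteq Y}\big(g(X)+\lambda|Y-X|\big)$ is a utility with marginals in $[0,\lambda]$.
- *Concentration* [8, Corollary 3.2]. If $g$ is a utility with marginals in $[0,\lambda]$ and the elements of $Y$ are chosen independently, then $\Pr[g(Y)\le\mu-t]\le e^{-t^2/(2\lambda\mu)}$ for $t>0$, where $\mu=\mathbb E\,g(Y)$.

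## III. From a schedule to a fixed plan

We first keep a small *core* of sensors awake, chosen so that failures outside it are nearly harmless. We then spend the rest of the budget on parts of the scheduled plans.

### A. The Core and the Rounding Step

**Lemma 3.** *Let $f$ be a utility and $\lambda>0$. Let $C$ be an inclusion-maximal set such that $f(X)\ge\lambda|X|$ for all $X\subseteq C$. Then for all $S\subseteq C$ and $Y\subseteq V-C$,*
$$f(Y\mid C-S)\le\lambda(|Y|+|S|).$$

*Proof.* The function $\psi(X)=f(X)-\lambda|X\cap C|$ is submodular, and nonnegative on subsets of $C$. By maximality, every $s\notin C$ lies in a set $X_s\subseteq C\cup\{s\}$ with $\psi(X_s)<\lambda$.

Write $\bigcup_{s\in Y}X_s=Z\cup Y$ with $Z\subseteq C$. If we form this union one set at a time, every intersection lies in $C$. Submodularity therefore gives $\psi(Z\cup Y)\le\lambda|Y|$. Hence
$$f(Y\mid C-S)\le f(Y\mid Z-S)\le f(Z\cup Y)-f(Z-S)\le\lambda(|Z|+|Y|-|Z-S|).\qquad\square$$

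Given plans $A_i$ and weights $x_i\ge0$ with sum 1, draw each $A_i$ independently with probability $x_i$. We call the random union $R$ of the drawn plans a *blend*. A single plan is also a blend. Given $C\subseteq V$, define
$$g_S(X)=f((X\cup C)-S)\qquad(S\subseteq C,\ |S|\le\tau).$$
These functions are nonnegative, monotone and submodular.

Call $\beta\in(0,1]$ *attainable for $\tau$* if the following holds for all $f$, $C$ and $p$: whenever $\mathbb E_{A\sim p}\,g_S(A)\ge1$ for all $S$, some blend of the plans of $p$ has $\mathbb E\,g_S(R)\ge\beta$ for all $S$.

**Lemma 4.** *If $\beta$ is attainable for $\tau$, then $\alpha(k,\tau)\ge\beta-O((\tau/k)^{1/4})$.*

*Proof.* Scale so that $\operatorname{val}(p)=1$. Put $\eta=(\tau/k)^{2/3}$, which we may assume is below $1/16$, and put $\lambda=\eta/\tau$. Apply Lemma 3 to the utility $\tilde f=\min(f,2)$, and define $g_S$ from $\tilde f$ and the resulting $C$. Note that $|C|\le2\tau/\eta=2k\sqrt\eta$.

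Some schedule has $\mathbb E\,g_S\ge1$ for all $S$. If a plan of $p$ has $f(A-C)\ge1$, that plan alone will do. Otherwise $p$ will do. This is clear for those $S$ with $f(C-S)\ge1$. For the others, $f((A\cup C)-S)<2$, so $g_S(A)\ge f(A-S)$. We therefore obtain a blend with $\mathbb E\,g_S(R)\ge\beta$ for all $S$.

Replace the draw of each $A_i$ by an independent sample $A_i(x_i)$. Keep each sensor of the union that is outside $C$ independently with probability $1-4\sqrt\eta$, and call the result $Y$. The sampling fact, applied to one plan at a time and then to the last step, gives $\mathbb E\,g_S(Y)\ge\beta-4\sqrt\eta$. The elements of $Y$ are independent and $\mathbb E|Y|\le(1-4\sqrt\eta)k$. By Chebyshev's inequality,
$$\Pr[\,|C\cup Y|>k\,]\le1/(4k\eta)\le1/4.$$

Let $\phi_S=g_S-g_S(\varnothing)$ on subsets of $V-C$, and let $\hat\phi_S$ be its convolution with $\lambda|\cdot|$. Lemma 3 gives $\phi_S(X)\le\lambda|X|+\eta$. By subadditivity, $\phi_S-\eta\le\hat\phi_S\le\phi_S\le2$. Concentration for $\hat\phi_S$ now gives
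$$\Pr[g_S(Y)\le\mathbb E\,g_S(Y)-\eta-t]\le e^{-t^2\tau/(4\eta)}.$$
There are at most $(2e/\eta)^\tau$ sets $S$. With $t^2=4\eta\ln(4e/\eta)$, these probabilities sum to at most $1/2$. So for some $Y$, the set $C\cup Y$ is a plan and $g_S(Y)\ge\beta-4\sqrt\eta-\eta-t$ for all $S$.

Finally, let $F$ be any set of at most $\tau$ failures. By Lemma 3,
$$f((C\cup Y)-F)\ge g_{F\cap C}(Y)-\phi_{F\cap C}(F\cap Y)\ge g_{F\cap C}(Y)-\eta.$$
The total loss is $O(\sqrt{\eta\ln(1/\eta)})=O((\tau/k)^{1/4})$. $\square$

### B. Any Number of Failures

We analyse blends through a form of fair contention resolution [9]. Put $\gamma_n(w)=(1-(1-w/n)^n)/w$.

**Lemma 5.** *Draw at most $n$ plans independently, with probabilities $x_i$ of sum $w\in(0,1]$. There is a randomized rule that selects at most one drawn plan and selects $A_i$ with probability exactly $\gamma_n(w)x_i$.*

*Proof.* By the fractional version of Hall's theorem, it suffices that each subfamily, of total weight $w'$, contains a drawn plan with probability at least $\gamma_n(w)w'$. By AM–GM that probability is at least $1-(1-w'/n)^n$. Concavity in $w'$ finishes the proof. $\square$

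In particular, let $R$ be a blend of at most $n$ plans, and let $g$ be monotone. With $\pi_n=(1-1/n)^n<1/e$,
$$\mathbb E\,g(R)\ge(1-\pi_n)\sum_ix_ig(A_i)+\pi_ng(\varnothing).\tag{1}$$

**Proposition 6.** *The number $e/(e+1)$ is attainable for every $\tau$.*

*Proof.* Let $r=\min_Sf(C-S)$, with minimizer $S_0$. If $r\ge1/(e+1)$, take the blend with weights $p$. By (1), it achieves at least $1-1/e+1/(e(e+1))=e/(e+1)$ for every $S$.

Otherwise take a plan $A$ with $g_{S_0}(A)\ge1$. By subadditivity, $g_S(A)\ge f(A-C)\ge1-r>e/(e+1)$ for every $S$. $\square$

### C. A Single Failure

**Proposition 7.** *The number $6/7$ is attainable for $\tau=1$.*

The proof occupies the rest of this section. After pruning the schedule, we show that blending with its own weights works in all but one case. That case has three plans, and we drop one of them.

Scale so that $\mathbb E_p\,g_S\ge7$. We may assume $C\ne\varnothing$, since otherwise a single plan suffices. Write $g_0=g_\varnothing$ and $g_j=g_{\{j\}}$ for $j\in C$. Put
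$$u_j=g_j-6,\qquad z_A=g_0(A)-7,\qquad o_j=g_j(\varnothing),\qquad a_j=g_0(\varnothing)-g_j(\varnothing).$$
We have $\mathbb E_p\,u_j\ge1$. Since $g_0\ge g_j$, it suffices to find a blend with $\mathbb E\,u_j(R)\ge0$ for all $j\in C$. Monotonicity and submodularity give
$$0\le g_0-g_j\le a_j,\qquad o_j\ge\sum_{i\ne j}a_i,\tag{2}$$
$$u_j(A\cup B)-u_j(B)\ge g_0(A\cup B)-g_0(B)\ge(z_A-z_B)_+.\tag{3}$$
In particular, $u_j(A)\le1+z_A$.

Call a plan $A$ *weak at $j$* if $u_j(A)<0$. Call $j\in C$ *large* if $a_j>1$ and *small* otherwise, and let $q$ be the number of large sensors. A *cover* is a set of large sensors such that every plan of the schedule is weak at one of them.

**Algorithm 1** Blend$(p)$

1. If some plan is weak nowhere, return it.
2. Discard the plans with $z_A<0$ and renormalize.
3. Reweight so that at most $q$ plans remain and $\mathbb E_p\,u_j\ge1$ for every large $j$.
4. If $q=3$ and there is no cover of size two, return the blend of Lemma 9.
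5. Otherwise return the blend with weights $p$.

The plans discarded in step 2 have $u_j<1$ for all $j$. So some plan remains, and the inequalities $\mathbb E_p\,u_j\ge1$ persist. If a remaining plan is weak at $j$, then
$$1\le1+z_A<g_0(A)-g_j(A)\le a_j,\tag{4}$$
so $j$ is large. Step 3 is possible because a matrix game with $q$ columns has an optimal row strategy with support at most $q$.

From now on $p$ is the schedule after step 3, and all its weights are positive. The large sensors form a cover. Put $L=\mathbb E_p\,z$, and write $\mathbb E[\,\cdot\,;U]$ for the part of an expectation contributed by the plans in $U$. For large $j$ we have $\mathbb E_p[g_0-g_j]\le L$, so (4) gives
$$\mathbb E[1+z;\text{ weak at }j]\le L,\qquad\mathbb E[z;\text{ weak at }j]\le(1-1/a_j)L.\tag{5}$$
Summing over a cover $J$ of size $m$ gives $1+L\le mL$ and $\sum_{j\in J}1/a_j\le m-1$. With Cauchy–Schwarz, we obtain
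$$m\ge2,\qquad L\ge\frac1{m-1},\qquad\sum_{j\in J}a_j\ge\frac{m^2}{m-1}\ge4.\tag{6}$$

**Lemma 8.** *The blend returned in step 5 has $\mathbb E\,u_j(R)\ge0$ for all $j\in C$.*

*Proof.* First let $j$ be small. Then $\mathbb E_p\,u_j\ge L$ and $o_j\ge q^2/(q-1)$. For $q\ge5$ this gives $o_j>6$. For $q\le4$, (1) gives $\mathbb E\,u_j(R)\ge(1-\pi_q)L-\pi_q(6-o_j)$. When $q\le3$ there is a cover of size two, so $L\ge1$. For $q=4,3,2$ the bound is therefore at least
$$\tfrac{175}{256}\cdot\tfrac13-\tfrac{81}{256}\cdot\tfrac23,\qquad\tfrac{19}{27}-\tfrac8{27}\cdot\tfrac32,\qquad\tfrac34-\tfrac14\cdot2,$$
respectively. All three are positive.

Now let $j$ be large, so that $o_j\ge q-1$. By (1), $\mathbb E\,u_j(R)\ge1-\pi_q(7-o_j)$. This is positive for $q\ge6$. It is also positive when $q\le5$ and $o_j\ge4$, because $3\pi_5<1$. We may thus assume $o_j<4$. Then $q\le4$, and by (6) the sensor $j$ belongs to every cover.

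Let $U$ be the plans weak at $j$, with total weight $P$, and let $W$ be the other plans. Both families are nonempty. Put $M=1+\max_{B\in W}z_B$. From $\mathbb E_p\,u_j\ge1$ we get
$$M\ge1/(1-P).\tag{7}$$

Apply Lemma 5 independently to $U$ and $W$, with
$$\gamma_U=\gamma_{|U|}(P),\qquad\gamma_W=\gamma_{q-|U|}(1-P).$$
Let $\nu_U=1-\gamma_UP$ and $\nu_W=1-\gamma_W(1-P)$ be the probabilities of selecting nothing. We bound $u_j(R)$ below by its value on the union of the selected plans, using (3) when two are selected:
$$\mathbb E\,u_j(R)\ge\gamma_W\mathbb E[u_j;W]+\nu_W\gamma_U\mathbb E[u_j;U]+\gamma_U\gamma_W\Delta-\nu_U\nu_W(6-o_j),$$
where
$$\Delta=\sum_{A\in U,\,B\in W}p_Ap_B(z_A-z_B)_+\ \ge\ (1-P)\mathbb E[z;U]-P\,\mathbb E[z;W].\tag{8}$$
Since $\nu_W\le e^{-(1-P)}\le1/(2-P)$, we have $\gamma_W\ge1/(2-P)\ge\nu_W\gamma_U$. Since also $\mathbb E[u_j;U]<0$, the first two terms sum to at least $\gamma_W\mathbb E_p\,u_j\ge\gamma_W$. It remains to prove
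$$1+\gamma_U\Delta\ge K(6-o_j),\qquad\text{where }K=\nu_U\nu_W/\gamma_W.\tag{9}$$

*Case $q=4$.* Put $\sigma=\sum(a_i-1)$ and $\theta=\sum(1-1/a_i)$, with sums over the three large sensors $i\ne j$. Then $o_j\ge3+\sigma$, and $\mathbb E[z;W]\le\theta L$ by (5). By (4) and (7), $P\le1-1/a_i$ for one of these sensors.

For $a\ge1$ we have $1-1/a\le a-1$. We also have $2(1-1/a)\le\frac17+\frac97(a-1)$, because $9a^2-22a+14>0$. Hence $P+\theta\le\frac17+\frac97\sigma$, and (8) gives
$$\Delta\ge(1-P)L-\mathbb E[z;W]\ge L(6-9\sigma)/7.$$
As $L\ge1/3$ and $\Delta\ge0$, it follows that $\Delta\ge(2-3\sigma)/7$. So $1+\Delta\ge\frac37(6-o_j)$, and (9) holds whenever $K\le\frac37\gamma_U$.

- If $|U|=1$, put $c=(2+P)/3\ge2/3$. Then $\gamma_U=1$ and $K=9c^3(1-c)/(1+c+c^2)$. We have $K\le3/7$ because
$$1+c+c^2-21c^3(1-c)=(c-0.7)^2(21c^2+8.4c+2.47)+(0.342c-0.2103)>0.$$
- If $|U|=2$, then $\nu_U\nu_W\le(3/4)^4$ by AM–GM, and $\gamma_U\gamma_W=(1-\frac P4)(1-\frac{1-P}4)\ge\frac34$. So $K/\gamma_U\le27/64<3/7$.
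- If $|U|=3$, then $K=P(1-P/3)^3\le(3/4)^4<1/3$. Since $6-o_j\le3$, (9) holds directly.

*Case $q\le3$.* There is a cover $\{j,j'\}$, and all plans of $W$ are weak at $j'$. Hence $o_j\ge M+q-2$. Moreover, $\mathbb E_p\,u_{j'}\ge1$ implies $\mathbb E[1+z;U]\ge1$, so (8) gives $\Delta\ge(1-P)(1-PM)$.

- If $q=2$, then $\gamma_U=1$ and $K=P(1-P)$. For $P\ge1/2$ we have $M\ge2$, so $K(6-M)\le1$. For $P\le1/2$,
$$1+(1-P)(1-PM)-K(6-M)=(1-2P)(2-3P)\ge0.$$
- If $q=3$ and $|U|=2$, then $K=P(1-P/2)^2$ and $6-o_j\le5-M\le4-P$. With $t=P(4-P)$, we get $K(4-P)=t(1-t/4)\le1$.
- If $q=3$ and $|U|=1$, then $\gamma_U=1$ and $K=(1-P)(1+P)^2/(3+P)\ge P(1-P)$. So $1+(1-P)(1-PM)-K(5-M)$ is nondecreasing in $M$. At $M=1/(1-P)$ it equals $(5P^3+4P^2-7P+2)/(3+P)$. The numerator is
$$5(P-\tfrac12)^2(P+1)+(4P^2-\tfrac{13}4P+\tfrac34),$$
which is positive because the last quadratic has negative discriminant. $\square$

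**Lemma 9.** *If $q=3$ and there is no cover of size two, then some blend of two plans has $\mathbb E\,u_j(R)\ge0$ for all $j\in C$.*

*Proof.* There are exactly three plans, and no two are weak at the same sensor. Label them so that $A_i$ is weak at sensor $i$ and $z_1\ge z_2\ge z_3$, where $z_i=z_{A_i}$. For $\{i,j,h\}=\{1,2,3\}$, the inequality $\mathbb E_p\,u_h\ge1$ gives
$$p_iz_i+p_jz_j\ge p_h.\tag{10}$$

Let $\kappa(t)=4t/(1-t)-1$, an increasing function with $\kappa(1/3)=1$. We claim that dropping $A_h$, and blending with weights $x_i=p_i/(1-p_h)$ and $x_j=p_j/(1-p_h)$, works provided that
$$\text{(a)}\ \ \max(z_i,z_j)\ge\kappa(p_h)z_h,\qquad\text{(b)}\ \ z_iz_j\ge1/4.$$
For any set function $u$, this blend satisfies
$$\mathbb E\,u(R)=x_i^2u(A_i)+x_j^2u(A_j)+x_ix_j\big(u(A_i\cup A_j)+u(\varnothing)\big).\tag{11}$$

For sensor $i$, (11) equals $x_iu_i(A_i)+x_ju_i(A_j)-x_ix_jI$, where
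$$I=g_i(A_i)+g_i(A_j)-g_i(A_i\cup A_j)-o_i\ge0.$$
The weighted average is at least $1-p_hz_h/(1-p_h)$. We have $g_i(A_i)<6$ and $o_i\ge2+z_j+z_h$, so (3) gives $I\le4-\max(z_i,z_j)-z_h$. Since $x_ix_j\le1/4$, condition (a) yields $\mathbb E\,u_i(R)\ge0$. Sensor $j$ is symmetric.

For sensor $h$, the weighted average of $u_h$ is at least 1, and $o_h\ge2+z_i+z_j\ge3$ by (b). So (1) gives $\mathbb E\,u_h(R)\ge\frac34-\frac34=0$.

For a small sensor $s$, we have $u_s\ge g_0-7$, and $o_s\ge9/2$ by (6). So (11) is at least $x_ix_j\big(2\sqrt{z_iz_j}+\max(z_i,z_j)-3/2\big)$, which is nonnegative by (b). This proves the claim.

We now choose $h$. By (5), $p_i(1+z_i)\le L$, so $\sum_iz_i/(1+z_i)\ge1$. This implies $z_1\ge1/2$ and $z_2\ge1/(1+2z_1)$, whence $z_1z_2\ge1/4$. If (a) holds for $h=3$, we are done.

Suppose instead that $z_1<\kappa(p_3)z_3$. By (10), $p_3/(1-p_3)\le z_1$, so $z_1+z_3<4z_1z_3$. By AM–GM, $z_1z_3>1/4$. If (a) holds for $h=2$, we are done.

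Suppose finally that also $z_1<\kappa(p_2)z_2$. Then $p_2,p_3>1/3>p_1$, and we take $h=1$. One of $p_2,p_3$ is at most $(1-p_1)/2$, so $z_1<\kappa(\frac{1-p_1}2)z_2$. Condition (a) is trivial if $\kappa(p_1)\le0$, and otherwise follows from
$$\kappa(p_1)\,\kappa\!\left(\tfrac{1-p_1}2\right)=1-\frac{4(1-2p_1)(1-3p_1)}{1-p_1^2}\le1.$$

For (b), put $b_i=1+p_1\kappa(p_i)/p_i$. By (10), $p_3\le p_2z_2b_2$ and $p_2\le p_3z_3b_3$, so $z_2z_3b_2b_3\ge1$. Now
$$\frac{\kappa(p_2)}{p_2}=\frac4{p_1+p_3}-\frac1{p_2}\le\frac1{p_1}+\frac1{p_3}-\frac1{p_2},$$
and the same holds with 2 and 3 exchanged. Thus $b_2+b_3\le4$, so $b_2b_3\le4$ and $z_2z_3\ge1/4$. $\square$

Lemmas 8 and 9 prove Proposition 7. With Lemma 4, Propositions 7 and 6 give the lower bounds in Theorems 1 and 2.

## IV. Tight examples

### A. A Family of Sensor Fields

For the upper bounds we may assume that $\tau/k$ is small, since $\alpha_H\le1$. Start with jointly distributed discrete variables $T_1,\dots,T_{\tau+1},Z_1,\dots,Z_n$ of joint entropy at most 4. Let $k'=k-\tau-1$, and take an independent copy of this family for each $\omega\in\{1,\dots,k'\}^n$. The field has two kinds of sensors.

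- *Anchor* $t$, for $t\le\tau+1$, reads every copy of $T_t$.
- *Probe* $(i,l)$, for $i\le n$ and $l\le k'$, reads the copies of $Z_i$ with $\omega_i=l$.

Divide all entropies by the number of copies. Consider a set consisting of the anchors in $B$ and, for each $i$, a fraction $x_i$ of the probes $(i,\cdot)$. Its entropy is $\mathbb E_I\,H(T_B,Z_I)$, where $I$ contains each $i$ independently with probability $x_i$. One probe contributes at most $4/k'$.

Let $p$ choose $i$ uniformly and activate all anchors together with all probes $(i,\cdot)$. Some anchor survives any $\tau$ failures, so
$$\operatorname{val}(p)\ge\min_t\frac1n\sum_iH(T_t,Z_i)-O(\tau/k).\tag{12}$$
A fixed plan has at most $k'+\tau+1$ probes, and the adversary can disable every anchor except one of its choice. So every plan satisfies
$$\operatorname{val}(A)\le\max_{x\ge0,\ \sum x_i=1}\ \min_t\ \mathbb E_I\,H(T_t,Z_I)+O(\tau/k).\tag{13}$$

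### B. One Failure

Let $T_1,T_2,Q$ be independent and uniform, with one, one and two bits respectively. Let $n=2$ and $Z_i=(T_i,Q)$. The main term of (12) is $(3+4)/2=7/2$.

In (13), assume by symmetry that $x_1\ge x_2$, and take $t=1$. The expected entropy is
$$1+x_2+2(1-x_1x_2)=3-x_2(2x_1-1)\le3.$$
Hence $\alpha_H(k,1)\le6/7+O(1/k)$, which completes the proof of Theorem 1. $\square$

In the units of [1], as $k\to\infty$, this schedule leaves scaled uncertainty $1/8$, whereas every fixed plan leaves at least $1/4$.

### C. Many Failures

Let $n$ be the largest integer with $\binom n2\le\tau+1$. Fix a prime $r\ge n$ and measure entropy in base $r$. Let $\xi$ be a uniformly random linear functional on the polynomials of degree at most 2 over $\mathbb F_r$. Let $Q$ be an independent discrete variable of entropy $e-2$.

Let $Z_i$ consist of $Q$ and the restriction of $\xi$ to the polynomials vanishing at $i$. The anchor variables are
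$$T_{ij}=\xi\big((X-i)(X-j)\big)\qquad(i<j),$$
each used at least once. Counting dimensions, the joint entropy is $e+1$, and any two of the $Z_i$ determine everything. Also $H(T_{ij})=1$, while $H(T_{ij},Z_l)$ equals $e$ if $l\in\{i,j\}$ and $e+1$ otherwise. The main term of (12) is therefore $e+1-2/n$.

We show that the main term of (13) is at most $e$. Relabel so that $x_1\ge x_2\ge\cdots$. By continuity we may assume $x_2>0$. Put $y_i=x_i/(1-x_i)$ and $\pi=\prod_i(1-x_i)$. Then
$$\mathbb E_I\,H(T_{12},Z_I)=e+1-\pi(e+y_1+y_2),$$
so it suffices to prove $1/\pi\le e+y_1+y_2$.

Let $b=(1-x_2)^{-1/x_2}$. Convexity of $-\ln(1-x)$ gives $(1-x_l)^{-1}\le b^{x_l}$ for $l\ge2$. Since $(b^s-1)/s$ increases with $s$,
$$\frac1\pi\le\frac{b^{1-x_1}}{1-x_1}\le\frac1{1-x_1}+\frac{b^{1-x_2}-1}{1-x_2}=b+y_1-y_2.$$
Finally, $0<y_2\le1$ and
$$b=(1+y_2)^{1+1/y_2}\le e^{1+y_2/2}\le e+2y_2.$$
The first inequality is $(1+y)\ln(1+y)\le y+y^2/2$. The second follows from convexity and $e^{3/2}<e+2$. As $n=\Theta(\sqrt\tau)$, this completes the proof of Theorem 2. $\square$

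## V. Related Works

Krause, Roper and Golovin [2] studied randomized sensing against a family of submodular objectives. Chen et al. [10] and Kawase and Sumita [11] give further algorithms for such games. Like [1], these works approximate the best mixed strategy by another mixed strategy.

Orlin, Schulz and Udwani [5] approximate the best fixed plan under deletions, within $1-1/e-\epsilon$ for constant $\tau$ and large $k$. They isolate a few critical elements and use the multi-objective method of Chekuri, Vondrák and Zenklusen [4]. Bogunovic et al. [12] build a robust part for larger $\tau$. Our reduction follows this outline, with a core modelled on Edmonds' construction of matroids from submodular functions [7]. Inequality (1) is the familiar correlation gap bound [3]. Used alone it gives $1-1/e$, the bound mentioned in Section I. The larger constants come from the way deletions tie the objectives together.

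Dütting et al. [13] and Balkanski et al. [14] find tight thresholds, and separations between deterministic and randomized algorithms, for consistent submodular maximization. Their benchmark is the optimum in hindsight, whereas ours is the best schedule on the same instance. Our examples share an idea with the "perfect alignment" example of [13]: the adversary makes available only what the chosen solution already covers.

## VI. Discussion and Conclusion

For large budgets, scheduling can raise the worst-case utility by a factor of $7/6$ against one failure, and by $1+1/e$ when $\tau\to\infty$ with $\tau=o(k)$. It can do no better, and entropy is already the worst case.

The same constants measure the cost of a public timetable. An adversary who knows each round's plan, and can move the failures between rounds, holds any schedule to $\max_A\operatorname{val}(A)$. With one failure, this lowers the optimal value by at most a $1/7+o(1)$ fraction, and Section IV-B shows that this loss occurs.

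Some restriction on $\tau/k$ is necessary, since many independent sensors of equal entropy give $\alpha_H(k,\tau)\le1-\tau/k$. Our theorems compare values, and they do not improve the $1-1/e$ factor for computing a good schedule. The exact constants for each fixed $\tau\ge2$, and for $\tau$ proportional to $k$, remain open.

## References

[1] N. Limam and M. Naouach, "Scheduled sampling for robust sensing," in proceedings with ISBN 978-3-901882-66-1.

[2] A. Krause, A. Roper, and D. Golovin, "Randomized sensing in adversarial environments," in *Proc. IJCAI*, 2011.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *Proc. IPCO*, 2007.

[4] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," in *Proc. FOCS*, 2010.

[5] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," arXiv:1507.06616.

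[6] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM Journal on Computing*, vol. 40, 2011.

[7] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[8] J. Vondrák, "A note on concentration of submodular functions," arXiv:1005.2791.

[9] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of $1-1/e$," in *Proc. FOCS*, 2006.

[10] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," arXiv:1707.01047.

[11] Y. Kawase and H. Sumita, "Randomized strategies for robust combinatorial optimization," arXiv:1805.07809.

[12] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," in *Proc. ICML*, 2017.

[13] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, "The cost of consistency: Submodular maximization with constant recourse," arXiv:2412.02492.

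[14] E. Balkanski, P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, "Consistent submodular maximization with full foresight," arXiv:2611.06223.
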